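# Qualification-free vector duality with respect to quasi-minimality for lower semicontinuous convex problems in Fréchet spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grad and Pop proved strong duality for the quasi-efficient solutions of a convex vector optimization problem under a regularity condition and the hypothesis $U+\operatorname{qi}K=\operatorname{qi}(U+K)$, where $U$ is the image set and $K$ the ordering cone. We remove both requirements for problems with a Fréchet decision space, a metrizable image space and a lower semicontinuous perturbation function. For this we enlarge their dual, allowing nets of multipliers whose weights all dominate one fixed nontrivial weight. The ordering cone may be any closed convex cone with nonempty quasi-relative interior that is not a subspace. We determine the image set of the new dual exactly whenever it is nonempty, and obtain converse duality for closed upper images. An enlargement is unavoidable: for a closed convex cone with nonempty quasi interior, the original dual has strong duality for all stable convex problems if and only if the cone has interior points in the Mackey topology.

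**Key Words.** quasi interior, quasi-relative interior, quasi-efficient solution, vector duality, asymptotic multipliers

**AMS subject classification.** 49N15, 90C25, 90C29

## 1 Introduction and Preliminaries

Duality for weakly efficient solutions rests on separating a convex set from the interior of the ordering cone (see [6, Section 4.3.4]). The positive cones of $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, have no interior points. This has led to minimality notions based on the quasi interior, the quasi-relative interior of Borwein and Lewis [2], or the intrinsic core (see [1, 7, 8, 9, 19]).

Grad and Pop [7] developed a conjugate duality theory for closed pointed convex cones $K$ with nonempty quasi interior. Their strong duality theorem [7, Theorem 11] states that the value of each quasi-efficient primal solution is also the value of a quasi-efficient dual solution. It requires one of four regularity conditions $(RCV^1)$–$(RCV^4)$, together with the identity

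$$U+\operatorname{qi}K=\operatorname{qi}(U+K)\tag{1}$$

for the image set $U$. They conjectured that (1) holds for all convex sets. Zălinescu [17] disproved this using the non-closed cone $\ell^1_+\subseteq\ell^2$. Other scalarization and multiplier results for cones without interior appear in [8, 9, 18, 19]. As far as we know, none of them gives strong duality for all quasi-efficient solutions without an additional hypothesis on the image set.

In this paper we prove strong and converse duality with neither (1) nor a regularity condition (Theorems 4 and 7). We assume that the decision space is Fréchet, the image space is metrizable and the perturbation function has lower semicontinuous scalarizations. Only the quasi-relative interior of $K$ has to be nonempty. Our dual is larger than that of [7], and Theorem 12 shows that the latter cannot be kept: in a Fréchet image space it fails for *every* closed convex cone with quasi-interior points and empty interior. For the spaces $\ell^p$ and $L^p$ that motivate [7], and for closed upper images and normal scalarizations, sequences of the original multipliers suffice (Theorem 13).

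Several of our tools have a history. Minimizing a weight over a lower section is the efficiency test of Wendell and Lee [16]. Passing to a face of the cone that contains all feasible slacks is the idea behind facial reduction [3]. The series argument in Theorem 1 is an exhaustion in the manner of Halmos and Savage [10] and Kreps [12]. Asymptotic multipliers were used to avoid constraint qualifications in [4, 11, 15], and for vector problems in [5]. The new point is that quasi-efficiency can be certified by one continuous weight, which then bounds all the asymptotic weights from below.

Section 2 contains the scalarization theorem and Section 3 the general duality results. These are specialized to constrained and unconstrained problems in Section 4. Section 5 compares our dual with that of [7], and Section 6 concludes.

Let $X$, $Y$ and $V$ be real separated locally convex spaces. Their duals carry the weak* topologies unless stated otherwise. For a convex set $U\subseteq V$, we write $\operatorname{core}U$ for its algebraic interior and put

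$$\operatorname{qi}U=\{u\in U:\operatorname{cl}\operatorname{cone}(U-u)=V\},$$
$$\operatorname{qri}U=\{u\in U:\operatorname{cl}\operatorname{cone}(U-u)\text{ is a linear subspace}\}.$$

A point $u\in U$ lies outside $\operatorname{qri}U$ exactly when some continuous linear functional that is not constant on $U$ attains its minimum over $U$ at $u$ (see [2] or [17, (8)]).

*Throughout, $K\subseteq V$ is a closed convex cone that is not a linear subspace, $\operatorname{qri}K\ne\emptyset$, and $e\in\operatorname{qri}K$ is fixed.* In a separable Banach space the condition $\operatorname{qri}K\neq\emptyset$ is automatic [2].

Let $K^*$ be the dual cone, and let $K^\diamond$ consist of those elements of $K^*$ that do not vanish identically on $K$. Then $K^\diamond\neq\emptyset$ and $K^\diamond+K^*=K^\diamond$. The bipolar theorem and the preceding characterization give

$$\begin{aligned}K&=\{k\in V:\langle v^*,k\rangle\ge0\ \ \forall v^*\in K^\diamond\},\\ \operatorname{qri}K&=\{k\in V:\langle v^*,k\rangle>0\ \ \forall v^*\in K^\diamond\}.\end{aligned}\tag{2}$$

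In particular, $0\notin\operatorname{qri}K$ and $K+\operatorname{qri}K=\operatorname{qri}K$. If $\operatorname{qi}K\ne\emptyset$, then $\operatorname{qri}K=\operatorname{qi}K$ and $K^\diamond=K^*\setminus\{0\}$. We write $u\leqq_Kv$ if $v-u\in K$, and $u<_Kv$ if $v-u\in\operatorname{qri}K$.

Adjoin a greatest element to $V$ and set $V^\bullet=V\cup\{\infty_K\}$. A function $F:X\to V^\bullet$ is *proper* if $\operatorname{dom}F=F^{-1}(V)$ is nonempty. It is *$K$-convex* if its domain is convex and $F(tx+(1-t)z)\leqq_KtF(x)+(1-t)F(z)$ for $x,z\in\operatorname{dom}F$ and $t\in[0,1]$.

For $v^*\in K^*$, the function $(v^*F)$ equals $\langle v^*,F(\cdot)\rangle$ on $\operatorname{dom}F$ and $+\infty$ elsewhere. We call $F$ *scalarly lower semicontinuous* if $(v^*F)$ is lower semicontinuous for all $v^*\in K^\diamond$. This is implied by the $K$-lower semicontinuity used in [7].

For $\varphi:X\to\overline{\mathbb R}$ and $S\subseteq X$, we put $\varphi_S^*(x^*)=\sup_{x\in S}\{\langle x^*,x\rangle-\varphi(x)\}$ and $\varphi^*=\varphi^*_X$. By the Fenchel–Moreau theorem, a proper convex lower semicontinuous function has a proper conjugate and equals its biconjugate.

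## 2 Quasi-efficient solutions

**Definition 1** For $U\subseteq V$, the sets of *quasi-minimal* and *quasi-maximal* elements are

$$\operatorname{QMin}(U,K)=U\setminus(U+\operatorname{qri}K),\qquad\operatorname{QMax}(U,K)=U\setminus(U-\operatorname{qri}K).$$

A feasible point of a vector minimization (maximization) problem is *quasi-efficient* if its value is quasi-minimal (quasi-maximal) in the image set.

When $\operatorname{qi}K\neq\emptyset$, these are the notions of [7]. In general they correspond to the quasi-relative minimality of [1]. A quasi-efficient point need not minimize any nontrivial weight over the whole feasible set (see Example 2). Under the assumptions of the next theorem, it does minimize one over its lower section.

**Theorem 1** *Let $X$ be a Fréchet space, $V$ metrizable, $F:X\to V^\bullet$ $K$-convex and $v\in V$. Suppose that $L=\{x\in X:F(x)\leqq_Kv\}$ is closed. Then no $x\in X$ satisfies $F(x)<_Kv$ if and only if there exists $v^*\in K^\diamond$ with*

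$$\langle v^*,v-F(x)\rangle=0\quad\text{for all }x\in L.\tag{3}$$

**Proof.** Sufficiency follows from (2). For necessity we may assume $L\ne\emptyset$. Consider the convex cone

$$D=\Big\{\sum_{j=1}^m t_j(v-F(x_j))-k:\ m\ge1,\ t_j\ge0,\ x_j\in L,\ k\in K\Big\}.$$

We claim that $e\notin\operatorname{cl}D$. Otherwise, since $V$ is metrizable, $e$ is the limit of a sequence in $D$. Only countably many points of $L$ occur in this sequence. List them as $(x_n)_{n\ge1}$, allowing repetitions. Then every $w^*\in K^*$ that vanishes at all the vectors $v-F(x_n)$ satisfies $\langle w^*,e\rangle\le0$.

Let $(p_n)$ be an increasing sequence of seminorms defining the topology of $X$. Put $\lambda_n=c\,2^{-n}/(1+p_n(x_n))$, with $c>0$ chosen so that $\sum_n\lambda_n=1$. The series $\hat x=\sum_n\lambda_nx_n$ converges because $X$ is complete. For each $m$, the point

$$z_m=\frac1{1-\lambda_m}\sum_{n\ne m}\lambda_nx_n$$

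is a limit of convex combinations of points of $L$, so it belongs to the closed convex set $L$. Since $\hat x=\lambda_mx_m+(1-\lambda_m)z_m$, the $K$-convexity of $F$ gives

$$0\leqq_K\lambda_m(v-F(x_m))\leqq_Kv-F(\hat x)\quad\text{for all }m.$$

By assumption, $v-F(\hat x)\in K\setminus\operatorname{qri}K$. By (2), some $w^*\in K^\diamond$ vanishes at this vector, and hence at every $v-F(x_m)$. Thus $\langle w^*,e\rangle\le0$, contradicting (2). This proves the claim.

Separating $e$ from $\operatorname{cl}D$, we obtain $v^*\in V^*$ that is positive at $e$ and nonpositive on $D$. Since $-K\subseteq D$, we have $v^*\in K^\diamond$. For $x\in L$ the vector $v-F(x)$ lies in $K\cap D$, which gives (3). ■

Neither assumption on the spaces can be omitted.

**Example 1** In both cases below, $F$ is the inclusion map and $v=0$.

(a) Let $V=\ell^2$ and $K=\ell^2_+$, and let $X$ be the subspace of finitely supported sequences.

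(b) Let $\Gamma$ be uncountable, $X=\ell^2(\Gamma)$, $V=\mathbb R^\Gamma$ with the product topology, and $K=\mathbb R^\Gamma_+$.

Every $x\in X$ has a zero coordinate, so $F(x)<_K0$ is impossible. A continuous functional satisfying (3) vanishes at all unit vectors and is therefore zero.

## 3 General duality results

Let $\Phi:X\times Y\to V^\bullet$ be a $K$-convex perturbation function such that $F=\Phi(\cdot,0)$ is proper. The primal problem is

$$(PVG_q)\qquad\operatorname*{QMin}_{x\in X}F(x).$$

Its *upper image* is the convex set $P=F(\operatorname{dom}F)+K$. A vector $v$ belongs to $P+\operatorname{qri}K$ exactly when $F(x)<_Kv$ for some $x$. Hence $\bar x\in\operatorname{dom}F$ is quasi-efficient if and only if $F(\bar x)\in\operatorname{QMin}(P,K)$.

For $v\in V$ and $(w^*,x^*,y^*)\in K^\diamond\times X^*\times Y^*$, define

$$\begin{aligned}\gamma_v(w^*,x^*,y^*)&=\langle w^*,v\rangle+(w^*\Phi)^*(x^*,-y^*)\\&=\sup_{(x,y)\in\operatorname{dom}\Phi}\{\langle x^*,x\rangle-\langle y^*,y\rangle+\langle w^*,v-\Phi(x,y)\rangle\}.\end{aligned}\tag{4}$$

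This function is jointly convex in $(w^*,x^*,y^*)$, and

$$\gamma_v(w^*,x^*,y^*)\ge\langle x^*,x\rangle+\langle w^*,v-F(x)\rangle\quad\text{for all }x\in\operatorname{dom}F.\tag{5}$$

The dual $(DVG_q)$ of [7], written with $K^\diamond$ in place of $K^*\setminus\{0\}$, has the image set

$$\mathcal D_q=\{v\in V:\gamma_v(v^*,0,y^*)\le0\text{ for some }v^*\in K^\diamond,\ y^*\in Y^*\}.$$

**Definition 2** A *certificate* for $(v^*,v)\in K^\diamond\times V$ is a net $(v_i^*,x_i^*,y_i^*)$ in $V^*\times X^*\times Y^*$ such that

$$v_i^*\in v^*+K^*,\qquad x_i^*\to0,\qquad\limsup_i\gamma_v(v_i^*,x_i^*,y_i^*)\le0.$$

We call $v^*$ its *anchor*.

Let $\mathcal B_a$ be the set of pairs that have a certificate. The *anchored vector dual problem* is

$$(DVG_a)\qquad\operatorname*{QMax}_{(v^*,v)\in\mathcal B_a}v,$$

and we denote its image set by $\mathcal D_a$. Weak duality needs no further assumption.

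**Theorem 2** *If $(v^*,v)\in\mathcal B_a$ and $F(x)\leqq_Kv$, then $\langle v^*,v-F(x)\rangle=0$. In particular, $\mathcal D_a\cap(P+\operatorname{qri}K)=\emptyset$.*

**Proof.** For a certificate, (5) yields

$$0\le\langle v^*,v-F(x)\rangle\le\langle v_i^*,v-F(x)\rangle\le\gamma_v(v_i^*,x_i^*,y_i^*)-\langle x_i^*,x\rangle.$$

Taking the upper limit proves the first assertion. The second follows from (2). ■

For a nonempty convex set $W\subseteq K^\diamond$, consider the convex set

$$\mathcal C(W,v)=\{(x^*,r)\in X^*\times\mathbb R:\gamma_v(w^*,x^*,y^*)\le r\text{ for some }w^*\in W,\ y^*\in Y^*\}.$$

Definition 2 says precisely that

$$(v^*,v)\in\mathcal B_a\iff(0,0)\in\operatorname{cl}\mathcal C(v^*+K^*,v).\tag{6}$$

The next statement is an asymptotic Farkas lemma of the kind used in [4, 11].

**Lemma 3** *Let $\Phi$ be scalarly lower semicontinuous, $W\subseteq K^\diamond$ nonempty and convex, and $v\in V$. Suppose that*

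*(i) $\inf_{w^*\in W}\langle w^*,v-F(x)\rangle\le0$ for all $x\in\operatorname{dom}F$;*

*(ii) $v\in P$ or $0\in\operatorname{cl}\operatorname{Pr}_{X^*}\mathcal C(W,v)$.*

*Then $(0,0)\in\operatorname{cl}\mathcal C(W,v)$.*

**Proof.** The set $\mathcal C=\mathcal C(W,v)$ is nonempty, because $(w^*\Phi)^*$ is proper for $w^*\in W$. If the conclusion fails, strict separation gives $d\in X$, $t\in\mathbb R$ and $\delta>0$ with

$$tr-\langle x^*,d\rangle\ge\delta\quad\text{for all }(x^*,r)\in\mathcal C.\tag{7}$$

Since $r$ can be increased arbitrarily, $t\ge0$.

If $t=0$, then (7) excludes the second alternative in (ii), so $F(z)\leqq_Kv$ for some $z$. By (5), $r-\langle x^*,z\rangle\ge0$ on $\mathcal C$. Adding this to (7) replaces $(d,0)$ by $(d+z,1)$. If $t>0$, we can divide by $t$. We may therefore assume $t=1$.

Now (7) implies, for all $w^*\in W$, $x^*\in X^*$ and $y^*\in Y^*$,

$$\langle x^*,d\rangle-(w^*\Phi)^*(x^*,-y^*)\le\langle w^*,v\rangle-\delta.$$

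Taking the supremum over $(x^*,y^*)$ and using the Fenchel–Moreau theorem, we get $(w^*\Phi)(d,0)\le\langle w^*,v\rangle-\delta$. Thus $d\in\operatorname{dom}F$ and $\langle w^*,v-F(d)\rangle\ge\delta$ for all $w^*\in W$, contrary to (i). ■

For strong duality we use the hypothesis

$$(H)\quad\Big|\quad X\text{ is a Fréchet space, }V\text{ is metrizable and }\Phi\text{ is scalarly lower semicontinuous.}$$

**Theorem 4** *Assume $(H)$. For every $\bar v\in\operatorname{QMin}(P,K)$ there is $\bar v^*\in K^\diamond$ such that $(\bar v^*,\bar v)$ is a quasi-efficient solution to $(DVG_a)$. Consequently, $\bar x\in\operatorname{dom}F$ is quasi-efficient for $(PVG_q)$ if and only if $(DVG_a)$ has a quasi-efficient solution with value $F(\bar x)$.*

**Proof.** By (2),

$$\{x:F(x)\leqq_K\bar v\}=\bigcap_{w^*\in K^\diamond}\{x:(w^*F)(x)\le\langle w^*,\bar v\rangle\},$$

so this set is closed. Let $\bar v^*$ be given by Theorem 1 for $v=\bar v$, and put $W=\bar v^*+K^*$.

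We verify condition (i) of Lemma 3. Let $x\in\operatorname{dom}F$. If $F(x)\leqq_K\bar v$, then $\langle\bar v^*,\bar v-F(x)\rangle=0$. Otherwise some $k^*\in K^*$ is negative at $\bar v-F(x)$, and the weights $\bar v^*+sk^*$, $s\to+\infty$, show that the infimum in (i) is $-\infty$. Condition (ii) holds because $\bar v\in P$. Hence $(\bar v^*,\bar v)\in\mathcal B_a$ by (6).

Since $\bar v+\operatorname{qri}K\subseteq P+\operatorname{qri}K$, Theorem 2 shows that $\bar v$ is quasi-maximal in $\mathcal D_a$. The "if" part of the last assertion also follows from Theorem 2. ■

**Remark 1** Condition $(RCV^2)$ of [7] asks that $X$ and $Y$ be Fréchet spaces, that $\Phi$ be $K$-lower semicontinuous, and that $0$ lie in the strong quasi-relative interior of $\operatorname{Pr}_Y(\operatorname{dom}\Phi)$. For metrizable $V$, Theorem 4 discards the last requirement, the restriction on $Y$ and the identity (1). The cases of [7, Theorem 11] that fall outside $(H)$ also carry over to $(DVG_a)$, by Theorem 2 and Proposition 11 below.

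**Remark 2** Example 1 and Theorem 2 show that an anchor may fail to exist without the assumptions on $X$ and $V$. A weaker certificate exists in arbitrary spaces. Let $\Phi$ be scalarly lower semicontinuous and $\bar v\in\operatorname{QMin}(P,K)$. For a nonempty finite set $E\subseteq\operatorname{qri}K$, the set $W_E=\{w^*\in K^*:w^*\ge1\text{ on }E\}$ contains a positive multiple of each element of $K^\diamond$. By (2), Lemma 3 applies to $W_E$ and $\bar v$. Letting $E$ increase, we obtain a net as in Definition 2 with the anchor condition replaced by $\liminf_i\langle v_i^*,k\rangle\ge1$ for all $k\in\operatorname{qri}K$. By (5), such a net still excludes $F(x)<_K\bar v$.

In two common situations the certificates can be simplified.

**Proposition 5** *Let $(v^*,v)\in\mathcal B_a$.*

*(a) If $X$ is a reflexive Banach space, there is a certificate that is a sequence with $\|x_n^*\|\to0$.*

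*(b) If $\operatorname{Pr}_X(\operatorname{dom}\Phi)$ lies in a weakly compact convex set $Q$, there is a certificate that is a sequence with $x_n^*=0$ for all $n$.*

**Proof.** The set in (6) is convex, so its closure is unchanged when $X^*$ is given the Mackey topology $\tau(X^*,X)$. In case (a) this is the norm topology, which proves the assertion.

In case (b), the set $\operatorname{conv}(Q\cup-Q)$ is absolutely convex and weakly compact. We can therefore choose $v_n^*\in v^*+K^*$, $x_n^*$ and $y_n^*$ with $\sup_Q|x_n^*|\le1/n$ and $\gamma_v(v_n^*,x_n^*,y_n^*)\le1/n$. Then (4) gives $\gamma_v(v_n^*,0,y_n^*)\le2/n$. ■

We now determine the dual image set and deduce converse duality.

**Theorem 6** *Assume $(H)$ and $\mathcal B_a\ne\emptyset$. Then $\mathcal D_a=V\setminus(P+\operatorname{qri}K)$.*

**Proof.** One inclusion is Theorem 2. Let $v\notin P+\operatorname{qri}K$. If $v\in P$, apply Theorem 4.

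If $v\notin P$, choose $(v^*,v_0)\in\mathcal B_a$ and put $W=v^*+K^*$. For each $x\in\operatorname{dom}F$ we have $v-F(x)\notin K$, so the infimum in Lemma 3(i) is $-\infty$. The functions $\gamma_v$ and $\gamma_{v_0}$ are finite at the same points. Hence $\mathcal C(W,v)$ and $\mathcal C(W,v_0)$ have the same projection onto $X^*$, and its closure contains $0$ by (6). Lemma 3 now gives $(v^*,v)\in\mathcal B_a$. ■

**Theorem 7** *Assume $(H)$. Every quasi-efficient solution $(\bar v^*,\bar v)$ to $(DVG_a)$ satisfies*

$$\bar v\notin P+\operatorname{qri}K\qquad\text{and}\qquad\bar v+\operatorname{qri}K\subseteq P+\operatorname{qri}K.$$

*If $P$ is closed, then $\operatorname{QMax}(\mathcal D_a,K)=\operatorname{QMin}(P,K)$.*

**Proof.** We have $\bar v\in\mathcal D_a$ and $(\bar v+\operatorname{qri}K)\cap\mathcal D_a=\emptyset$, so the first assertion follows from Theorem 6. In particular, $\bar v+\varepsilon e\in P$ for all $\varepsilon>0$. If $P$ is closed, then $\bar v\in P$ and hence $\bar v\in\operatorname{QMin}(P,K)$. Theorem 4 gives the reverse inclusion. ■

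## 4 Duality results for particular classes of problems

In this section $X$ is a Fréchet space and $V$ is metrizable. Both perturbation functions below satisfy $(H)$, so all the duality statements of Section 3 apply. We write out the resulting characterizations of quasi-efficiency.

### 4.1 Constrained vector optimization problems

Let $S\subseteq X$ be closed and convex, and let $C\subseteq Y$ be a convex cone. Let $f:X\to V^\bullet$ be $K$-convex and scalarly lower semicontinuous, and let $g:X\to Y^\bullet$ have a closed convex epigraph $\{(x,y):y\in g(x)+C\}$. Consider

$$(PV^C_q)\qquad\operatorname*{QMin}_{x\in\mathcal A}f(x),\qquad\mathcal A=\{x\in S:g(x)\in-C\},$$

where $\mathcal A\cap\operatorname{dom}f\neq\emptyset$. No Slater condition is imposed, and both cones may have empty interior.

**Theorem 8** *A point $\bar x\in\mathcal A\cap\operatorname{dom}f$ is quasi-efficient for $(PV^C_q)$ if and only if there are $v^*\in K^\diamond$ and a net $(v_i^*,x_i^*,y_i^*)$ in $(v^*+K^*)\times X^*\times C^*$ such that $x_i^*\to0$ and*

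$$\limsup_i\Big[\langle v_i^*,f(\bar x)\rangle+\big((v_i^*f)+(y_i^*g)\big)_S^*(x_i^*)\Big]\le0.$$

*If $S$ is weakly compact, this is equivalent to the existence of $v^*\in K^\diamond$ and a sequence $(v_n^*,y_n^*)$ in $(v^*+K^*)\times C^*$ with*

$$\langle v_n^*,f(\bar x)\rangle-\inf_{x\in S}\{(v_n^*f)(x)+(y_n^*g)(x)\}\to0.$$

**Proof.** Put $\Phi(x,y)=f(x)$ if $x\in S$ and $y\in g(x)+C$, and $\Phi(x,y)=\infty_K$ otherwise. Then $\Phi$ is $K$-convex. Each $(w^*\Phi)$ is the sum of $(w^*f)$ and the indicator function of a closed set, so $(H)$ holds. Substituting $y=g(x)+c$ with $c\in C$ shows that $(w^*\Phi)^*(x^*,-y^*)$ equals $((w^*f)+(y^*g))_S^*(x^*)$ for $y^*\in C^*$, and $+\infty$ otherwise. Apply Theorems 2 and 4 and Proposition 5(b). The differences in the last display are nonnegative by (5). ■

### 4.2 Unconstrained vector optimization problems

Let $f:X\to V^\bullet$ and $h:Y\to V^\bullet$ be $K$-convex and scalarly lower semicontinuous. Let $A:X\to Y$ be linear and continuous, with $\operatorname{dom}f\cap A^{-1}(\operatorname{dom}h)\ne\emptyset$. Consider

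$$(PV^A_q)\qquad\operatorname*{QMin}_{x\in X}\,[f(x)+h(Ax)].$$

**Theorem 9** *A point $\bar x$ with $\bar v=f(\bar x)+h(A\bar x)\in V$ is quasi-efficient for $(PV^A_q)$ if and only if there are $v^*\in K^\diamond$ and a net $(v_i^*,x_i^*,y_i^*)$ in $(v^*+K^*)\times X^*\times Y^*$ such that $x_i^*\to0$ and*

$$\limsup_i\big[\langle v_i^*,\bar v\rangle+(v_i^*f)^*(x_i^*-A^*y_i^*)+(v_i^*h)^*(y_i^*)\big]\le0.$$

**Proof.** The function $\Phi(x,y)=f(x)+h(Ax+y)$ satisfies $(H)$. Substituting $z=Ax+y$ gives $(w^*\Phi)^*(x^*,y^*)=(w^*f)^*(x^*-A^*y^*)+(w^*h)^*(y^*)$. Apply Theorems 2 and 4 and change the sign of $y_i^*$. ■

Taking $f$ linear, $h=0$ and $\bar x=0$ yields an alternative of Gordan type.

**Corollary 10** *For a continuous linear map $T:X\to V$, exactly one of the following holds:*

*(a) $Tx\in\operatorname{qri}K$ for some $x\in X$;*

*(b) $-T^*v^*\in\operatorname{cl}T^*(K^*)$ for some $v^*\in K^\diamond$.*

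## 5 Comparisons between duals

We return to arbitrary separated locally convex spaces. Call $(PVG_q)$ *normal* if

$$\inf_{x\in X}(v^*F)(x)=\sup_{y^*\in Y^*}\{-(v^*\Phi)^*(0,-y^*)\}\quad\text{for all }v^*\in K^\diamond,$$

and *stable* if, in addition, these suprema are attained. The conditions $(RCV^i)$ are used in [7] to guarantee stability. All counterexamples below use $Y=\mathbb R$ and $\Phi(x,y)=F(x)$. They are therefore stable and satisfy $(RCV^1)$, which asks that $\Phi(x',\cdot)$ be continuous at $0$ for some $x'\in\operatorname{dom}F$.

**Proposition 11** *One has $\mathcal D_q\subseteq\mathcal D_a$. For a stable problem, $v\in\mathcal D_q$ if and only if some pair $(v^*,v)$ has a certificate whose weights $v_i^*$ are equicontinuous.*

**Proof.** If $\gamma_v(v^*,0,y^*)\le0$, the constant net $(v^*,0,y^*)$ is a certificate. Conversely, equicontinuous weights have a weak* cluster point $w^*\in v^*+K^*\subseteq K^\diamond$. By (5), $\langle w^*,v\rangle\le\inf_X(w^*F)$. Stability then gives $v\in\mathcal D_q$. ■

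The next result identifies the cones for which (1) can simply be deleted from [7, Theorem 11].

**Theorem 12** *Let $\operatorname{qi}K\ne\emptyset$. The following are equivalent:*

*(a) $K$ has nonempty interior in the Mackey topology $\tau(V,V^*)$;*

*(b) the identity (1) holds for every convex set $U\subseteq V$;*

*(c) for all $X$, $Y$ and every stable problem $(PVG_q)$, each quasi-efficient solution $\bar x$ satisfies $F(\bar x)\in\mathcal D_q$.*

*If $V$ is barrelled, for instance Fréchet, and $\operatorname{int}K=\emptyset$, then (c) fails already for a linear objective on a compact convex subset of $\mathbb R^2$.*

**Proof.** (a)⇒(b). This part is classical (cf. [14]). Passing to the Mackey topology does not change quasi interiors, and the quasi interior of a convex set with interior points is its interior. The inclusion $U+\operatorname{int}K\subseteq\operatorname{int}(U+K)$ is clear. If $w\in\operatorname{int}(U+K)$, then $w-\varepsilon e\in U+K$ for some $\varepsilon>0$, so $w\in U+\operatorname{int}K$.

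(b)⇒(c). Applying (1) to $P$ gives $F(\bar x)\in P\setminus\operatorname{qi}P$. Hence some $v^*\ne0$ is nonnegative on $P-F(\bar x)$. This set contains $K$, so $v^*\in K^\diamond$. Stability yields $F(\bar x)\in\mathcal D_q$.

(c)⇒(a). We first show that $\operatorname{qi}K\subseteq\operatorname{core}K$. Suppose that $k\in\operatorname{qi}K\setminus\operatorname{core}K$. By convexity, there is $b\in V$ with $k+tb\notin K$ for all $t>0$. Then

$$sk+tb\notin K\quad\text{for all }s\ge0,\ t>0,\tag{8}$$

since otherwise we could add $k$ and divide by $s+1$. Define

$$F(s,t)=-sk-tb\quad\text{on}\quad Q=\{(s,t)\in\mathbb R^2:s\ge0,\ s^2\le t\le1\},$$

and $F=\infty_K$ elsewhere. By (8), $F(s,t)\leqq_K0$ only at the origin, so the origin is quasi-efficient. By (c) and (5), some $v^*\in K^\diamond$ satisfies

$$0\le\langle v^*,F(s,s^2)\rangle=-s\langle v^*,k\rangle-s^2\langle v^*,b\rangle\quad\text{for all }s\in(0,1].$$

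This is impossible because $\langle v^*,k\rangle>0$.

Now let $B$ be the convex set of all linear functionals $\ell$ on $V$, continuous or not, with $\ell\ge0$ on $K$ and $\ell(e)=1$. For each $w\in V$ there is $\varepsilon>0$ with $e\pm\varepsilon w\in K$. Thus $B$ is pointwise bounded. It is also pointwise closed, hence compact by Tychonoff's theorem.

Suppose that some $\ell\in B$ is discontinuous. Let $X=\ker\ell$, which is dense in $V$, and let $F$ be the inclusion map. Each $k\in\operatorname{qi}K\subseteq\operatorname{core}K$ dominates a positive multiple of $e$, so $\ell(k)>0$. Hence $0$ is quasi-efficient. By (c) and (5), a nonzero continuous functional is nonnegative on the dense subspace $X$, a contradiction.

Therefore $B$ is a weak* compact convex subset of $V^*$, and $O=\{w:|\ell(w)|\le1\ \forall\ell\in B\}$ is a Mackey neighborhood of $0$. Every element of $K^\diamond$ is a positive multiple of an element of $B$. Thus $e+O\subseteq K$ by (2), which proves (a).

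Finally, in a barrelled space the core of a closed convex set equals its interior. If $\operatorname{int}K=\emptyset$, the construction on $Q$ therefore applies with $k=e$. ■

For the positive cone of $\ell^2$, the two duals differ already on an unconstrained linear problem.

**Example 2** Let $X=\mathbb R^2$, $V=\ell^2$ and $K=\ell^2_+$, and define

$$F(s,t)_1=s,\qquad F(s,t)_n=\frac1n\Big(\frac tn-s\Big)\quad(n\ge2).$$

The relation $F(s,t)<_K0$ would require $t/n<s<0$ for all $n\ge2$, which is impossible. By linearity, every point is quasi-efficient.

If $v^*=(\alpha_n)\in\ell^2_+$ and $(v^*F)$ is bounded below, then $(v^*F)=0$. The coefficient of $t$ gives $\alpha_n=0$ for $n\ge2$, and the coefficient of $s$ then gives $\alpha_1=0$. Thus $\mathcal D_q=\emptyset$.

On the other hand, let $u_n$ be the unit vectors and take

$$v_n^*=u_1+nu_n,\qquad x_n^*=(0,1/n),\qquad y_n^*=0\qquad(n\ge2).$$

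Then $(v_n^*F)(s,t)=t/n$, and so $\gamma_{F(s,t)}(v_n^*,x_n^*,0)=t/n\to0$. This one sequence, with anchor $u_1$, certifies every primal solution.

Lower semicontinuity cannot be omitted from Theorem 4, even for stable problems or for a different conjugate dual.

**Example 3** With $k$ and $b$ as in (8), consider the objective $-sk-tb$ on the convex set $Q_0=\{(0,0)\}\cup([0,1]\times(0,1])$ and on its closure $[0,1]^2$. The two problems have the same conjugates $(v^*\Phi)^*$. The origin is quasi-efficient for the first, while the second attains the value $-k<_K0$. Hence no dual determined by these conjugates can satisfy both strong duality for the first problem and weak duality for the second.

Our last theorem covers $\ell^p$ and $L^p(\mu)$ for $1\le p<\infty$ and $\sigma$-finite $\mu$. It does not require $(H)$. We use two facts from [13]: a Banach lattice with order continuous norm has weakly compact order intervals, and the dual of a Banach lattice is a lattice in which

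$$\langle(w^*)^+,e\rangle=\sup\{\langle w^*,k\rangle:0\leqq_Kk\leqq_Ke\}.\tag{9}$$

**Theorem 13** *Let $V$ be a Banach lattice with order continuous norm and positive cone $K$, where $\operatorname{qi}K\neq\emptyset$. Suppose that $(PVG_q)$ is normal and $P$ is closed. Then $\operatorname{QMin}(P,K)=\operatorname{QMax}(\mathcal D_a,K)$. For each $\bar v$ in this set, some pair $(v^*,\bar v)$ has a certificate of the form $(v_n^*,0,y_n^*)_{n\ge1}$.*

**Proof.** Let $\bar v\in\operatorname{QMin}(P,K)$. The set $N=\bar v-P$ is closed and convex and contains $-K$. Apply Theorem 1 to the map on $V$ that is the identity on $P$ and $\infty_K$ elsewhere. We obtain $u^*\in K^*$ with $\langle u^*,e\rangle=1$ that vanishes on $N\cap K$.

For $n\ge1$, put $\varepsilon_n=2^{-n-1}$ and

$$M_n=\{k:0\leqq_Kk\leqq_Ke,\ \langle u^*,k\rangle\ge\varepsilon_n\}.$$

This weakly compact convex set contains $e$. It is disjoint from $\varepsilon_n^{-1}N$, because $u^*$ vanishes on $N\cap K$. Since $0\in N$, strict separation and rescaling give $v_n^*\in V^*$ with

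$$v_n^*\le\varepsilon_n\ \text{ on }N,\qquad v_n^*\ge1\ \text{ on }M_n.$$

As $-K\subseteq N$, we have $v_n^*\in K^\diamond$. Moreover, $\inf_X(v_n^*F)\ge\langle v_n^*,\bar v\rangle-\varepsilon_n$. Normality therefore provides $y_n^*$ with $\gamma_{\bar v}(v_n^*,0,y_n^*)\le2\varepsilon_n$.

It remains to find an anchor. Let $0\leqq_Kk\leqq_Ke$. Then $\langle u^*-v_n^*,k\rangle$ is at most $0$ if $k\in M_n$, and at most $\varepsilon_n$ otherwise. By (9), $\langle(u^*-v_n^*)^+,e\rangle\le\varepsilon_n$. The positive functionals $u_m^*=u^*\wedge v_1^*\wedge\dots\wedge v_m^*$ decrease and satisfy

$$u^*-u_m^*\le\sum_{n=1}^m(u^*-v_n^*)^+.$$

Hence $\langle u_m^*,e\rangle\ge1/2$ for all $m$. Their weak* limit $v^*$ belongs to $K^\diamond$, and $v_n^*\in v^*+K^*$ for every $n$. This gives the required certificate, and Theorem 2 yields $\bar v\in\operatorname{QMax}(\mathcal D_a,K)$.

For the reverse inclusion we argue as in [7, Theorems 12 and 13]. Let $v\in\operatorname{QMax}(\mathcal D_a,K)$. If $v\notin P$, then $v+\varepsilon e\notin P$ for some $\varepsilon>0$. Strict separation gives $w^*\in K^\diamond$ with $\langle w^*,v+\varepsilon e\rangle<\inf_X(w^*F)$. By normality, $v+\varepsilon e\in\mathcal D_q\subseteq\mathcal D_a$, contradicting quasi-maximality. So $v\in P$, and $v\in\operatorname{QMin}(P,K)$ by Theorem 2. ■

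Example 2 shows that closedness of $P$ cannot be dropped if one wants $x_n^*=0$. Neither can order continuity.

**Example 4** Let $X=V=\ell^\infty\times\ell^2$ with its positive cone. Let $F$ be the identity on

$$P=\{(w,z):w_n+2^nz_n\ge-1/n\ \ \forall n\ge1\}$$

and $\infty_K$ elsewhere. If $(w,z)\in P\cap(-K)$, then $w_n\to0$, so $-(w,z)\notin\operatorname{qi}K$. Thus $0\in\operatorname{QMin}(P,K)$.

By Theorem 2, an anchor for the value $0$ vanishes at the unit vectors of both factors. It therefore has the form $(\nu,0)$, where $\nu$ vanishes on $c_0$ and $\nu(\mathbf 1)>0$. Let $\chi_m$ be the indicator sequence of $\{n\ge m\}$. The points $(-\chi_m,(2^{-n}\chi_m(n))_n)$ lie in $P$, and their second components tend to $0$ in $\ell^2$. Letting $m\to\infty$ in (5) gives $\gamma_0(w^*,0,y^*)\ge\nu(\mathbf 1)$ for all $w^*\in(\nu,0)+K^*$ and all $y^*$. Hence no certificate has $x_i^*=0$ throughout, although a certificate exists by Theorem 4.

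## 6 Conclusions and further challenges

For the dual of Grad and Pop, the identity (1) can be dropped for all stable problems only when the ordering cone has Mackey interior points. Anchored nets of weights overcome this obstruction. Under $(H)$ they give strong duality, and converse duality for closed upper images, with no regularity condition and with only the quasi-relative interior of the cone required to be nonempty.

Two questions remain. The first is to describe all ordered Banach spaces in which the conclusion of Theorem 13 holds. The second is to find conditions on the data that control how fast the weights of a certificate must grow as its error tends to zero.
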